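# The price of a deadline in controlling network coordination games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the majority game on a graph, a set of players is a sufficient control set if forcing it to action 1 drives the asynchronous best response dynamics, with ties broken by fair coins, to the all-1 equilibrium. We ask how many more players must be forced if the expected number of updates may not exceed $T$. For the worst $n$-node graph without isolated nodes, we determine this number up to absolute constants for large $n$ and all $n\le T\le 2^{n/3}$. For $T=n^a$ with $a$ fixed, it is $\Theta(n\sqrt{2-a})$ if $1\le a<2$, it is $\Theta(n/(\log n)^{1/3})$ if $a=2$, and it is $(1+o(1))\,n/((a-2)\log_2 n)$ if $a>2$. The lower bounds hold on graphs in which a single player is a sufficient control set. We also show that every sufficient control set works in polynomial time when the maximum degree is three, whereas any polynomial deadline can cost $\Omega(n/\log n)$ additional players on 4-regular graphs.

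**Keywords:** Coordination games, Control set, Best response dynamics, Hitting time, Depth-robust graphs

## 1. Introduction

Suppose that forcing a few players is enough to move a coordination game from one equilibrium to the other. How many more must be forced for the move to happen by a given deadline? This paper answers the question for the majority game, in the worst case over the network.

Durand, Como and Fagnani (2020) call a set of players a *sufficient control set* if holding it at action 1 makes the best response dynamics reach the all-1 configuration almost surely. They prove that this happens exactly when the other players can be switched on one at a time, each by a best response. They call such a sequence a monotone crusade, and they use it to search for sufficient control sets of minimum size. Como, Durand and Fagnani (2022) extend this to super-modular games and prove NP-completeness.

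A crusade has fewer than $n$ steps, but the dynamics need not follow it: indifferent players toss coins and can undo their moves. It is therefore natural to ask whether the characterization can be strengthened to include a time bound, perhaps after a small enlargement of the set. We determine how large the enlargement must be.

Write $\theta=\log_2(T/n^2)$, where $n\le T\le 2^{n/3}$ is the deadline. On graphs without isolated nodes, the worst-case number of additional players has the following order.

| Deadline | Additional players |
|---|---|
| $\theta\ge(\log_2 n)^{1/3}$ | $n/\theta$ |
| $\lvert\theta\rvert\le(\log_2 n)^{1/3}$ | $n/(\log_2 n)^{1/3}$ |
| $\theta\le-(\log_2 n)^{1/3}$ | $n\sqrt{\lvert\theta\rvert/\log_2 n}$ |

In the first regime the leading constant is exactly 1, provided that $\theta/(\log n)^{1/3}\to\infty$ and $\theta=o(n)$. In particular, $O(n/\log n)$ additional players always suffice for convergence within $n^3$ expected updates. Conversely, there are networks that one player controls but on which this deadline requires $(1-o(1))n/\log_2 n$ players.

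Without a deadline, the problem is the contagion problem of Morris (2000), also studied as target set selection (Chen, 2009; Ackerman, Ben-Zwi and Wolfovitz, 2010). Deadlines have been considered for the deterministic, irreversible threshold process. Cicalese et al. (2014) give algorithms for special graph classes, and Guggiola and Semerjian (2015) give cavity-method predictions for random regular graphs.

The closest result on random tie-breaking that we know is due to Zehmakan (2023). For synchronous updates, he constructs a graph and an initial configuration with exponential stabilization time. His example relies on many indifferent nodes of degree two that must agree simultaneously, and we borrow this device. Forcing one suitable node removes the delay in that example. Our lower bounds have to hold for every control set within the budget. We know of no earlier matching bounds on the cost of a deadline for these dynamics.

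Two tools come from circuit complexity and cryptography. One is the depth reduction of Erdős, Graham and Szemerédi (1975) and Valiant (1977). The other is the notion of a depth-robust graph (Erdős et al., 1975; Schnitger, 1983; Alwen, Blocki and Pietrzak, 2018). We prove the versions that we need.

Section 2 states the problem. Section 3 turns a sufficient control set into a fast one. Section 4 constructs networks on which this cannot be done more cheaply. Section 5 treats bounded degrees, and Section 6 concludes.

### 1.1 Notation

We write $\log$ for the base-two logarithm and put $\ell=\log n$. The indicator vector of a set $S$ is $\mathbb 1_S$, and $\mathbb 1$ is the all-1 vector. Vectors are compared componentwise. In an acyclic directed graph, an arc $u\to v$ makes $u$ a *parent* of $v$ and $v$ a *child* of $u$. The length of a path is its number of nodes.

## 2. Controlled majority dynamics with a deadline

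Throughout, $G=(V,E)$ is a simple undirected graph with $n$ nodes, none of them isolated. Fix a set $C\subseteq V$ of players held at action 1. At each step of the chain $X^C$, a player is drawn uniformly from $V$. If she is not in $C$, she adopts the action of the majority of her neighbors, and she tosses a fair coin in case of a tie.

Let $\tau(C)$ be the expected number of steps needed to reach $\mathbb 1$ from $\mathbb 1_C$. Copies of the chain that use the same players and coins preserve the componentwise order. Hence $\mathbb 1_C$ is the slowest initial configuration, and $C$ is a sufficient control set exactly when $\tau(C)<\infty$.

**Definition 1 (Price of a deadline).** Put
$$m(G)=\min\{|C|:\tau(C)<\infty\},\qquad m_T(G)=\min\{|C|:\tau(C)\le T\}.$$
The *price of the deadline* $T$ is
$$\Pi(n,T)=\max_G\,\bigl(m_T(G)-m(G)\bigr),$$
where $G$ ranges over the $n$-node graphs without isolated nodes.

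Our objective is to show that $\Pi(n,T)$ has order $n\psi$, where $\theta=\log(T/n^2)$ and
$$\psi=\begin{cases}1/\theta&\text{if }\theta\ge\ell^{1/3},\\ \ell^{-1/3}&\text{if }|\theta|\le\ell^{1/3},\\ \sqrt{|\theta|/\ell}&\text{if }\theta\le-\ell^{1/3}.\end{cases}$$

The proofs use continuous time. Each node has an independent rate-one Poisson clock and a fresh fair coin at each ring. Then $\tau(C)$ is $n$ times the expected hitting time of $\mathbb 1$. Below, "time" refers to this continuous version.

Both the upper and the lower bounds come from comparison with one auxiliary chain, familiar from Propp and Wilson (1996).

**Definition 2 (Down-set chain).** Let $U$ be a finite acyclic directed graph. A *down-set* is a subset of $U$ containing the parents of each of its elements. Let $\Omega(U)$ be the family of down-sets, identified with their indicator vectors. In the *down-set chain* $Y$ on $\Omega(U)$, a node whose clock rings takes:

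- the value 0, if one of its parents is 0;
- otherwise the value 1, if one of its children is 1;
- otherwise the value of its coin.

Two down-sets that differ in one element communicate at rate $1/2$ in each direction. The chain is therefore irreducible and reversible, with uniform invariant distribution.

**Lemma 3 (Filling times).** Write $\Omega=\Omega(U)$.

1. The expected time for $Y$ to go from $\emptyset$ to $U$ is at most $2|U||\Omega|$.
2. Start $Y$ in equilibrium and take $r$ further independent rate-one clocks. Call a ring of one of them an *opening* if $Y=U$ at that time. Let $\sigma$ be a finite random time independent of $Y$ and of these clocks. The expected wait from $\sigma$ to the next opening is at least $|\Omega|/(2r)$.

*Proof.* (1) Every transition has conductance $1/(2|\Omega|)$. By the commute time identity (Chandra et al., 1996), the expected time between two adjacent states is at most $2|\Omega|$. There is a path of $|U|$ transitions from $\emptyset$ to $U$.

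(2) The expected number of openings in $(\sigma,\sigma+t]$ is $rt/|\Omega|$. So the wait exceeds $t$ with probability at least $1-rt/|\Omega|$. Integrate over $0\le t\le|\Omega|/r$. ∎

## 3. Schedules and fast control sets

We begin with a version of the monotone crusade in which several players may move together.

**Definition 4 (Schedule).** A *schedule of height $H$* for $C$ is a map $h:V\setminus C\to\{1,\dots,H\}$ such that every $v\notin C$ has at least half of its neighbors in
$$C\cup\{u\notin C:h(u)<h(v)\}.$$
We call $h(v)$ the *level* of $v$.

In this language, the characterization of Durand et al. (2020, Section 3) says that **$C$ is sufficient if and only if it has an injective schedule**, whose height can be taken at most $n$.

Given a schedule, orient each edge between different levels towards the higher level. Parents, children and ancestors refer to this orientation, so they lie outside $C$. For $S\supseteq C$ and $v\notin S$, the *cone* $K_S(v)$ consists of $v$ and its ancestors outside $S$.

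Let $D\supseteq C$ be the set that is actually controlled. Call $S$ *stable* if every node of $S\setminus D$ has strictly more than half of its neighbors in $S$. Once $X^D$ equals 1 on a stable set, it does so forever. Unions of stable sets are stable.

We use the following observation repeatedly. If a set contains $C$, the parents of $v$, and one further neighbor of $v$, then it contains a strict majority of the neighbors of $v$.

**Lemma 5 (Filling a cone).** Let $S\supseteq C$ be stable. Let $U\subseteq V\setminus S$ be such that all parents of its nodes lie in $S\cup U$. From any configuration equal to 1 on $S$, the expected time until $X^D$ equals 1 on $S\cup U$ is at most $2|U||\Omega(U)|$.

*Proof.* Run the down-set chain on $U$ from $\emptyset$, with the same clocks and coins as $X^D$. We claim that $X^D\ge Y$ on $U$ at all times.

Suppose that $Y$ gives the value 1 to $u$. Then all parents of $u$ equal 1 in $X^D$, so at least half of its neighbors do. Moreover, either the coin is 1, or a child of $u$ equals 1 and the majority is strict. In both cases $X^D$ gives $u$ the value 1. The bound now follows from Lemma 3(1). ∎

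A controlled node prevents its parents from reverting once they and their own ancestors have switched. The next result uses this to bound the size of the cones that must be filled by chance.

**Proposition 6 (Locking).** Let $n\ge8$, let $C$ have a schedule of height $H$, and let $s\ge1$ be an integer. Put $s'=s$ if the schedule is injective, and $s'=2s$ otherwise. There is $D\supseteq C$ with
$$|D\setminus C|\le\frac n{s+1},\qquad \tau(D)\le16\,nH\ell\,s'2^{s'}.$$

*Proof.* Start with $S=D=C$ and scan $V\setminus C$ in order of nondecreasing level. When $v$ is scanned, if $|K_S(v)|>s$, add $v$ to $D$ and add $K_S(v)$ to $S$. Otherwise do nothing.

Each addition to $D$ adds at least $s+1$ nodes to $S$, which proves the size bound. Throughout the scan, $S\setminus C$ consists of scanned nodes and is closed under taking parents. Also, every scanned node outside $S$ has a cone of size at most $s$.

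Let $S_i$ be the value of $S$ after level $i$, with $S_0=C$. From now on $D$ denotes the final control set. We cover $V$ in $H+1$ phases.

*Phase $i\le H$.* Consider each node $v$ of level $i$ that was added to $D$, and each parent $u\notin S_{i-1}$ of $v$. The cone $U=K_{S_{i-1}}(u)$ has at most $s$ nodes. Each of them has its parents in $S_{i-1}\cup U$ and a child in $U\cup\{v\}$. By induction $S_{i-1}$ is stable, so $S_{i-1}\cup U\cup\{v\}$ is stable. These cones, together with $S_{i-1}$ and the controlled nodes of level $i$, make up $S_i$. Thus $S_i$ is stable.

*Last phase.* Put $S=S_H$ and consider each childless node $w\notin S$.

- If $w$ has a neighbor $w'\notin S$ of the same level, put $U=K_S(w)\cup K_S(w')$. Then both $w$ and $w'$ have a strict majority in $S\cup U$.
- Otherwise put $U=K_S(w)$. Then all neighbors of $w$ lie in $S\cup U$.

Every other node of $U$ has a child in $U$, so $S\cup U$ is stable. The first case cannot occur for an injective schedule, and hence $|U|\le s'$. These sets cover $V\setminus S$, because every node outside $S$ is childless or has a childless descendant outside $S$.

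*Duration.* A phase involves at most $n$ sets $U$. Suppose that the preceding phases are complete. By Lemma 5, from any current configuration, each $U$ is filled in expected time at most $t_0=2s'2^{s'}$. Once filled, it stays filled.

By Markov's inequality and the Markov property, $U$ is still unfilled after time $2t_0j$ with probability at most $2^{-j}$. The expected duration of the phase is therefore at most
$$2t_0\sum_{j\ge0}\min\{1,n2^{-j}\}\le2t_0(\ell+3).$$
It follows that $\tau(D)\le4n(H+1)(\ell+3)s'2^{s'}\le16nH\ell s'2^{s'}$. ∎

For shorter deadlines we must first reduce the height. We delete binary digits from the levels, as in Valiant (1977). Some nodes then lose support, and a random set of controlled players compensates for most of the loss.

**Lemma 7 (Flattening).** Let $C$ be sufficient, let $b=\lceil\ell\rceil$, and let $1\le j\le b$ be an integer. There is $C'\supseteq C$ with $|C'\setminus C|\le3n\sqrt{j/b}$ that has a schedule of height $2^{b-j}$.

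*Proof.* Number $V\setminus C$ from 0 in the order of an injective schedule, using $b$ binary digits. The *scale* of an edge within $V\setminus C$ is the most significant position at which the numbers of its endpoints differ.

Choose a uniformly random set $R$ of $j$ positions. The new level of a node is one plus the number obtained by deleting those positions. An edge whose scale is not in $R$ still goes from a lower to a strictly higher level.

Put $\rho=j/b$ and $\delta=\sqrt\rho$. Independently of $R$, form $Q\subseteq V\setminus C$ by including each node independently with probability $\delta$.

Fix $v\notin C$. Let $a$ count its neighbors that are in $C$ or earlier in the order, and let $o\le a$ count its other neighbors. Let $W$ count the edges from $v$ to earlier nodes whose scale is in $R$. Let $Z$ count the later neighbors of $v$ in $Q$. Then $W$ and $Z$ are independent, $\mathbb EW\le\rho a$, and $Z\sim\mathrm{Bin}(o,\delta)$.

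Call $v$ *bad* if $a-W+Z<(a+o)/2$. For a bad node, $2W\ge Z+a-o+1$. The variable $Z+a-o$ stochastically dominates $\mathrm{Bin}(a,\delta)$. Markov's inequality, conditionally on $Z$, gives
$$\mathbb P(v\text{ is bad})\le2\rho a\;\mathbb E\frac1{\mathrm{Bin}(a,\delta)+1}\le\frac{2\rho a}{(a+1)\delta}\le2\sqrt\rho.$$

Let $C'$ consist of $C$, $Q$ and the bad nodes. The new levels form a schedule for $C'$, and $\mathbb E|C'\setminus C|\le3n\sqrt\rho$. ∎

**Theorem 8 (Upper bound).** There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and $T\ge n$. Every sufficient control set $C$ is contained in a set $D$ with
$$\tau(D)\le T,\qquad |D\setminus C|\le8n\psi.$$
For $\theta\ge\ell^{1/3}$, one can take $|D\setminus C|\le(1+o(1))n/\theta$, uniformly as $n\to\infty$.

*Proof.* Suppose that $\theta\ge\ell^{1/3}$. Apply Proposition 6 to an injective schedule, with $H\le n$ and
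$$s=\lfloor\theta-\log(16\ell\theta)\rfloor.$$
Then $\tau(D)\le n^22^\theta=T$. Since $\ell\le\theta^3$, we have $s=(1-o(1))\theta$.

Now suppose that $\theta<\ell^{1/3}$. Put $z=\max\{|\theta|,\ell^{1/3}\}$, so that $\psi=\sqrt{z/\ell}$ and $\theta\ge-z$. If $z>\ell/4$, take $D=V$.

Otherwise apply Lemma 7 with $j=\lceil4z\rceil$, and then Proposition 6 with $s=\lceil\ell^{1/3}\rceil$. The height is at most $2n2^{-4z}$. For large $n$,
$$\tau(D)\le64\,\ell s4^s\,2^{-4z}n^2\le2^{-z}n^2\le T.$$
The number of added players is at most $3n\sqrt{5z/\ell}+n\ell^{-1/3}\le8n\psi$. ∎

## 4. Delay modules and slow control sets

The lower bound has two ingredients. The first is a module that delays the cascade by time $2^k$ unless one of its nodes is controlled. With $d$ incoming and $d$ outgoing connections, it uses only $k+O(\sqrt{k+d}+1)$ nodes. The second is a wiring in which every large family of modules contains a long chain.

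**Definition 9 (The graph $G(\Gamma,k)$).** Let $\Gamma$ be a directed graph on $\{1,\dots,N\}$ whose arcs go from smaller to larger numbers. Write $d_v^-$ and $d_v^+$ for its in-degrees and out-degrees. Let $k\ge0$ be an integer, and put
$$r_v=\Bigl\lceil\sqrt{k+\max\{d_v^-,d_v^+\}}\Bigr\rceil+1.$$

The graph $G(\Gamma,k)$ has one *hub*, one *module* for each $v$, and any number of leaves attached to the hub. Module $v$ consists of a set $F_v$ of $r_v^2-d_v^-$ *free nodes* and three layers $A_v,B_v,O_v$ of $r_v$ nodes each. The remaining edges are as follows.

1. Every node of $B_v$ is joined to every node of $A_v\cup O_v$.
2. Every free node in $F_v$ is joined to the hub and to one node of $A_v$.
3. Every arc $u\to v$ gives one edge between $O_u$ and $A_v$.

The endpoints in (2) and (3) are distributed so that each node of $A_v$ has exactly $r_v$ neighbors outside $B_v$, called its *inputs*, and each node of $O_v$ has at most $r_v-1$ neighbors outside $B_v$.

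This distribution is possible because $|F_v|+d_v^-=r_v^2$ and $d_v^+\le r_v(r_v-1)$. The graph is simple and connected.

From $(r_v-1)^2\ge k+d_v^-$ we obtain
$$|F_v|\ge k+2r_v-1.\tag{1}$$
From $r_v\le\sqrt{k+\max\{d_v^-,d_v^+\}}+2$ we obtain that module $v$ has at most
$$k+7\sqrt k+10+|d_v^+-d_v^-|+7\sqrt{d_v^++d_v^-}\tag{2}$$
nodes.

**Proposition 10 (Delays add up).** Let $G=G(\Gamma,k)$ have $n$ nodes. Then $m(G)=1$. If $D$ contains no node of the modules along some directed path of length $L$ in $\Gamma$, then
$$\tau(D)\ge nL2^k.$$

*Proof.* With the hub controlled, switch on $F_v,A_v,B_v,O_v$ in this order for $v=1,\dots,N$, and then the leaves. This is a monotone crusade. The empty set is not sufficient, so $m(G)=1$.

Index the modules on the path by $1,\dots,L$. Run $X^D$ from $\mathbb 1_D$, and let $\sigma_i$ be the first time at which a node of $B_i$ equals 1. We may assume that these times are almost surely finite.

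A node of $O_i$ has a strict majority of its neighbors in $B_i$. Hence $O_i$ stays at 0 up to and including time $\sigma_i$. It follows that all of $A_i$ equals 1 at time $\sigma_i$.

Before $\sigma_i$, a node of $A_i$ can take the value 1 only when all its inputs equal 1. For $i\ge2$, one of these inputs lies in $O_{i-1}$. Consequently,
$$\sigma_{i-1}<\sigma_i.\tag{3}$$

Orient the edges from $F_i$ to $A_i$. Let $Y^i$ be the down-set chain on $F_i\cup A_i$, driven by the same clocks and coins as $X^D$ and started from an independent uniform down-set. We check that $X^D\le Y^i$ on $F_i\cup A_i$ before $\sigma_i$.

- If $Y^i$ gives a free node the value 0, then its neighbor in $A_i$ and its coin are both 0. So $X^D$ gives it the value 0.
- If $Y^i$ gives a node of $A_i$ the value 0, then one of its free inputs is 0 or its coin is 0. Since its $r_i$ neighbors in $B_i$ are 0, again $X^D$ gives it the value 0.

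At time $\sigma_i$, the down-set $Y^i$ thus contains $A_i$, and so it is all of $F_i\cup A_i$. In other words, $\sigma_i$ is an opening for $Y^i$ and the $r_i$ clocks of $B_i$.

Put $t_0=0$, and let $t_i$ be the first opening of module $i$ after $t_{i-1}$. By (3) and induction, $\sigma_i\ge t_i$. The opening processes of distinct modules are independent. Every subset of $F_i$ is a down-set, so Lemma 3(2) and (1) give
$$\mathbb E(t_i-t_{i-1})\ge\frac{2^{k+2r_i-1}}{2r_i}\ge2^k.$$
Hence $\mathbb E\sigma_L\ge L2^k$. The chain cannot reach $\mathbb 1$ before $\sigma_L$. ∎

We now choose $\Gamma$. Its analysis rests on a lemma about sequences. The proof combines two known ideas: extracting an increasing subsequence by binary search (Ergün et al., 2000), and the description of random search trees by priorities (Seidel and Aragon, 1996).

**Lemma 11 (Weighted inversions).** Let $f:\{1,\dots,M\}\to\mathbb Z$. Call a pair $i<j$ *inverted* if $f(i)\ge f(j)$. Let $w(i)$ be the sum of $1/|i-j|$ over all $j$ that form an inverted pair with $i$. Then $f$ takes at least $\sum_i e^{-w(i)}$ distinct values.

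*Proof.* Give the positions independent uniform priorities $\xi_1,\dots,\xi_M$. Say that $j\ne i$ *covers* $i$ if $j$ has the largest priority in the closed interval between $i$ and $j$. Say that $i$ *survives* if no position inverted with $i$ covers it.

Suppose that $i<i'$ both survive, and let $j$ have the largest priority in $[i,i']$. If $j$ is an endpoint, it covers the other endpoint, so $f(i)<f(i')$. Otherwise it covers both, so $f(i)<f(j)<f(i')$. Survivors therefore have distinct values.

Fix $i$. For $j>i$, the events that $j$ covers $i$ are the record events of the sequence $\xi_i,\xi_{i+1},\dots$. They are independent, with probabilities $1/(j-i+1)$ (Rényi, 1962). Since $1-1/(d+1)\ge e^{-1/d}$, the probability that no inverted $j>i$ covers $i$ is at least $\exp(-\sum_j1/(j-i))$, the sum being over those $j$. The analogous bound holds to the left of $i$.

Given $\xi_i$, the left and right events are independent, and their conditional probabilities are nondecreasing in $\xi_i$. They are thus positively correlated. So $i$ survives with probability at least $e^{-w(i)}$. Sum over $i$. ∎

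Random arcs whose lengths are spread evenly over all scales are a standard source of depth-robust graphs; see Alwen, Blocki and Harsha (2017). We need a version with adjustable density and nearly balanced degrees.

**Lemma 12 (Wiring).** Let $N\ge1$, $y\ge1$ and $0<\eta\le1$. There is a directed graph $\Gamma$ on $\{1,\dots,N\}$, with arcs going from smaller to larger numbers, such that:

1. $\displaystyle\sum_v\Bigl(|d_v^+-d_v^-|+7\sqrt{d_v^++d_v^-}\Bigr)\le28N\sqrt{(1+\ln N)/y}$;
2. every set of at least $\eta N$ nodes contains a directed path of length at least $\frac{\eta N}4\,2^{-600y/\eta^2}$.

*Proof.* Include each arc $u\to v$, with $u<v$, independently with probability $1/(y(v-u))$.

*Degrees.* Put $\Delta=(1+\ln N)/y$, and let $\mathsf H_j$ be the $j$th harmonic number. The degrees $d_v^-$ and $d_v^+$ are independent sums of independent Bernoulli variables. Their means are $\mathsf H_{v-1}/y$ and $\mathsf H_{N-v}/y$, both at most $\Delta$. Hence
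$$\mathbb E\sqrt{d_v^++d_v^-}\le\sqrt{2\Delta},\qquad \mathbb E|d_v^+-d_v^-|\le\sqrt{2\Delta}+\frac{|\mathsf H_{v-1}-\mathsf H_{N-v}|}y.$$
Moreover,
$$\sum_v|\mathsf H_{v-1}-\mathsf H_{N-v}|\le2\sum_v(\mathsf H_N-\mathsf H_{v-1})=2N,$$
and $1/y\le\sqrt\Delta$. The sum in assertion 1 therefore has expectation at most $(8\sqrt2+2)N\sqrt\Delta\le14N\sqrt\Delta$. So assertion 1 holds with probability at least $1/2$.

*Few heavy nodes.* Fix a set $S$ of nodes. For $v\in S$, let $f(v)$ be the length of the longest directed path in $S$ ending at $v$. Put $\lambda=6y/\eta$ and
$$g_v(t)=\sum_{u\in S,\ u<v,\ f(u)\ge t}\frac1{v-u}.$$
Call $v\in S$ *heavy* if $g_v(f(v))>\lambda$.

Reveal the incoming arcs of the nodes in increasing order. When $v$ is reached, the nonincreasing function $g_v$ is already known. If it never exceeds $\lambda$, then $v$ is not heavy. Otherwise let $t^*$ be the largest integer with $g_v(t^*)>\lambda$.

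For $v$ to be heavy we need $f(v)\le t^*$. This forbids every arc into $v$ from a node $u\in S$ with $f(u)\ge t^*$. The conditional probability that all those arcs are absent is at most $e^{-\lambda/y}$.

Thus a fixed $B\subseteq S$ with $|B|\ge\eta N/2$ consists of heavy nodes with probability at most $e^{-3N}$. There are at most $3^N$ pairs $B\subseteq S$, and $3^Ne^{-3N}<1/2$. We may therefore fix $\Gamma$ so that assertion 1 holds and every $S$ has fewer than $\eta N/2$ heavy nodes.

*Long paths.* Let $|S|\ge\eta N$. Let $S'$ be the set of its nodes that are not heavy, and put $M=|S'|\ge\eta N/2$. Then
$$\sum_{u<v\text{ in }S',\ f(u)\ge f(v)}\frac1{v-u}\le\lambda M.\tag{4}$$

Put $\gamma=M/(4N)\ge\eta/8$. Call $v\in S'$ *dense* if every integer interval $I\subseteq\{1,\dots,N\}$ containing $v$ satisfies $|I\cap S'|\ge\gamma|I|$. The other nodes of $S'$ are covered by intervals that violate this inequality. A minimal such cover uses each point at most twice, so there are at most $2\gamma N=M/2$ of these nodes. At least $M/2$ nodes are therefore dense.

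Number $S'$ consecutively and apply Lemma 11 to the restriction of $f$. Suppose that $v$ is dense and that $u\ne v$ is at distance $d$ from $v$ in this numbering. Then
$$2d\ge d+1\ge\gamma|u-v|.$$
By (4), the sum of $w(v)$ over the dense nodes is at most $4\lambda M/\gamma$. Its average over those nodes is at most $8\lambda/\gamma\le384y/\eta^2$.

By Lemma 11 and Jensen's inequality, $f$ takes at least
$$\frac M2\,e^{-384y/\eta^2}\ge\frac{\eta N}4\,2^{-600y/\eta^2}$$
distinct positive integer values. Its maximum is at least this large, which proves assertion 2. ∎

**Theorem 13 (Lower bound).** There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $n\le T\le2^{n/3}$. Some connected graph $G$ on $n$ nodes has
$$m(G)=1,\qquad m_T(G)-1\ge cn\psi.$$
If $\theta/\ell^{1/3}\to\infty$ and $\theta=o(n)$, one can achieve $m_T(G)-1\ge(1-o(1))n/\theta$.

*Proof.* **Case 1: $\theta>\ell^2$.** Put
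$$k=\lceil\theta+\ell\rceil+1,\qquad q=k+7\sqrt k+10,\qquad N=\lfloor(n-1)/q\rfloor.$$
Let $\Gamma$ have $N$ nodes and no arcs. By (2), we can add leaves so that $G(\Gamma,k)$ has exactly $n$ nodes.

A set $D$ with fewer than $N$ nodes misses a module. Proposition 10 then gives $\tau(D)\ge n2^k>T$. Hence $m_T(G)\ge N$.

Here $q=(1+o(1))\theta$, and $N\ge2$ for large $n$ because $T\le2^{n/3}$. Both assertions follow in this case.

For the remaining cases, we will choose parameters $k,y,\eta$ and put
$$q=k+7\sqrt k+10+28\sqrt{\ell/y},\qquad N=\lfloor(n-1)/q\rfloor.$$
For fixed $\eta$, our choices give $q=O(\ell^2)$. Thus $N\ge n/(2q)$ and $1+\ln N\le\ell$ for large $n$.

Take $\Gamma$ from Lemma 12. By (2) and Lemma 12(1), we can again add leaves so that $G(\Gamma,k)$ has exactly $n$ nodes. A set $D$ with $|D|\le(1-\eta)N$ misses at least $\eta N$ modules. Lemma 12(2) and Proposition 10 give
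$$\tau(D)\ge n^2\,\frac\eta{8q}\,2^{\,k-600y/\eta^2}.\tag{5}$$
Whenever the right side exceeds $T$, we conclude that $m_T(G)>(1-\eta)N$.

**Case 2: $-\ell^{1/3}\le\theta\le\ell^2$.** Fix $\eta$ and choose
$$y=\ell^{1/3},\qquad k=\lceil\theta+601y/\eta^2\rceil.$$
The right side of (5) is at least $T\cdot\eta\,2^{y/\eta^2}/(8q)$, which exceeds $T$ for large $n$.

With $\eta=1/2$ we have $q=O(\max\{\theta,\ell^{1/3}\})=O(1/\psi)$. This proves the first assertion. If $\theta/\ell^{1/3}\to\infty$, then $q=(1+o(1))\theta$ for every fixed $\eta$. Letting $\eta$ tend to zero sufficiently slowly proves the second.

**Case 3: $-\ell\le\theta<-\ell^{1/3}$.** Choose
$$\eta=1/2,\qquad k=0,\qquad y=|\theta|/4800.$$
For large $n$ we have $y\ge1$. Also $q=O(\sqrt{\ell/|\theta|})=O(1/\psi)$. The right side of (5) equals $T\cdot2^{|\theta|/2}/(16q)$. It exceeds $T$ for large $n$, since $|\theta|>\ell^{1/3}$ and $q=O(\ell^{1/3})$. This proves the first assertion in the last case. ∎

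Theorems 8 and 13 together give the main result.

**Corollary 14 (Price of a deadline).** For large $n$, uniformly in $n\le T\le2^{n/3}$,
$$\Pi(n,T)=\Theta(n\psi).$$
If $\log(T/n^2)/(\log n)^{1/3}\to\infty$ and $\log T=o(n)$, then
$$\Pi(n,T)=(1+o(1))\,\frac n{\log(T/n^2)}.$$

## 5. Networks of bounded degree

The graphs of Section 4 have a hub of large degree. Such a node is not needed to make polynomial deadlines expensive. The phenomenon first appears at degree four.

**Theorem 15 (Degree threshold).**

1. If $G$ has maximum degree at most three, every sufficient control set $C$ satisfies $\tau(C)\le2n^5$.
2. For all integers $k,N\ge2$, there is a 4-regular graph on $n=(8k-4)N$ nodes with $m(G)\le k$ and with $m_T(G)\ge N$ for every $T<n2^{k-2}$.

*Proof.* (1) Fix an injective schedule and take $D=C$. Starting from $S=C$, we repeatedly enlarge a stable set $S$ such that $S\setminus C$ is closed under taking parents.

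If $S\ne V$, let $v$ be the node of lowest level outside $S$ for which fewer than half of the neighbors are children. Such a node exists, because the highest node outside $S$ has no children.

Put $U=K_S(v)$. For every other node of $U$, exactly half of its neighbors are children. Each such node therefore has degree two, one child, and at most one parent. So $U\setminus\{v\}$ is a union of at most three disjoint directed paths, and
$$|\Omega(U)|\le\bigl((n+2)/3\bigr)^3+1\le n^3.$$

The set $S\cup U$ is stable: $v$ has a strict majority there, and every other node of $U$ has a child in $U$. By Lemma 5, it is filled in expected time at most $2|U|n^3$. The successive sets $U$ are disjoint, so the total expected time is at most $2n^4$.

(2) Put $J=2k-1$. A *block* consists of a path $p_1,\dots,p_{2J}$ and two rooted full binary trees, each with $k$ leaves and $J$ nodes. Call them the entry tree and the exit tree. Add the following edges.

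- Add the chords $p_ip_{J+i}$ for $1\le i\le J$.
- Match the entry tree to $p_1,\dots,p_J$, with its root matched to $p_J$. Also join that root to $p_1$.
- Match the exit tree to $p_{J+1},\dots,p_{2J}$, with its root matched to $p_{J+1}$. Also join that root to $p_{2J}$.

Arrange $N$ blocks in a cycle. Join the $i$th leaf of each exit tree to leaves $i$ and $i+1$, modulo $k$, of the next entry tree. The resulting graph is simple and 4-regular.

Control the $k$ leaves of one entry tree. Switch on that tree towards its root, then the path in order, then the exit tree away from its root, and continue with the next block. Each node has at least two neighbors at 1 when its turn comes. Hence $m(G)\le k$.

If $|D|<N$, then $D$ misses some block. Let $\sigma$ be the first time at which one of its two roots equals 1. Each path node has at most one neighbor that is neither a path node nor a root. The path therefore stays at 0 up to time $\sigma$.

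In each of the two trees, orient the edges towards the root and delete the root. Run a stationary down-set chain $Y$ on what remains, with the same clocks and coins as $X^D$. Before $\sigma$ it dominates $X^D$. Indeed, $Y$ gives a node the value 0 in one of two ways.

- One of its parents is 0. Then its neighbor towards the root and its path neighbor are also 0 in $X^D$, so at most one of its four neighbors equals 1.
- Its neighbor towards the root and its coin are 0. Then at most two of its neighbors equal 1, and a tie is resolved to 0.

In both cases $X^D$ gives the node the value 0.

At time $\sigma$, both tree neighbors of the switching root equal 1. The corresponding down-set chain is thus full. Each chain has at least $2^k$ states, since every set of leaves is a down-set. Counting the expected rings of the two roots at such times gives
$$\mathbb P(\sigma\le t)\le2t\,2^{-k}.$$
Therefore $\mathbb E\sigma\ge2^{k-2}$, and $\tau(D)\ge n2^{k-2}$. ∎

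For fixed $a\ge1$, take $k=\lceil2a\log N\rceil$ and let $N\to\infty$. This gives 4-regular graphs with $m(G)=O(\log n)$ and $m_{n^a}(G)=\Omega(n/\log n)$, with constants depending on $a$.

## 6. Conclusion

Monotone crusades characterize the sets that eventually control the majority game. We have determined, up to constants and in the worst case over networks, how many players must be added to such a set to meet a deadline $n\le T\le2^{n/3}$.

The two extreme regimes have different causes. Well above quadratic time, the obstacle is the wait for simultaneous coin tosses, and one additional player removes it from about $\log(T/n^2)$ nodes. Well below quadratic time, the obstacle is the depth of the cascade. The exponent $1/3$ is where the two costs balance.

The leading constants in the quadratic and subquadratic regimes remain open, as does the full trade-off for a fixed degree bound. Proposition 6 uses the fact that a controlled node also influences the players who precede it in a crusade. Directed networks, where this can fail, would require a different argument.
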